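# Ranking Infinitely Many Categorical Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Ginger criterion of Sabato and Shalev-Shwartz estimates the generalization error of the Gini predictor built on a categorical feature, however many values the feature takes. We determine the classes of features to which this guarantee extends, for binary labels and a countable instance space. Distribution-free ranking of a class is possible if and only if its *collision dimension* is finite. This is the VC dimension $d$ of the relations "these two instances receive the same value". The same condition characterizes error estimation and feature selection, for both the Gini predictor and the majority predictor. Once $d$ and the sample size $m$ exceed a universal constant, every method has worst-case ranking error $\Omega(\min\{1,\sqrt{d/m}\})$ on every class of dimension $d$. For the Gini predictor, the optimal rate on the hardest class of dimension at most $d$ is $\Theta(\min\{1,\sqrt{d\ln m/m}\})$, and the Ginger criterion attains it. Unlike in binary classification, the logarithm cannot be removed, even for $d=1$. We apply the results to the choice of a bin width and to the stopping of decision tree growth.

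**Keywords:** feature ranking, categorical features, uniform convergence, VC dimension, minimax lower bounds

## 1. Introduction

In this paper we ask which classes of categorical features can be ranked from a finite training set. Categorical features are often constructed by the learner, for instance by binning a numerical attribute, hashing an identifier, or mapping each instance to its leaf in a decision tree. Such constructions yield very large or infinite classes of candidates, and the number of values of a candidate need not be bounded.

Sabato and Shalev-Shwartz (2008) proposed to judge a feature by the generalization error of a predictor trained on it. They studied the Gini predictor and the majority predictor. For the former they gave an estimator, the Ginger criterion, whose accuracy on a fixed feature does not depend on the number of values. They observed that classical VC theory cannot give such a result, since the predictors based on even one feature may have unbounded VC dimension. They left open how many features can be ranked without overfitting, and whether their bounds lead to a stopping rule for decision trees.

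We show that the answer is governed by a VC dimension after all, taken over *pairs* of instances. Two instances collide under a feature if it gives them the same value. The collision dimension $d$ of a class is the largest number of pairs on which the class realizes every pattern of collisions. On $m$ examples, the Ginger criterion is accurate to $O(\sqrt{d\ln m/m})$ simultaneously for all features in the class.

Our main contributions are two lower bounds, both valid for arbitrary methods. The first applies to every class. If $d$ and $m$ exceed a universal constant, the worst-case ranking error is $\Omega(\min\{1,\sqrt{d/m}\})$. The difficulty is that shattering controls only the $d$ chosen pairs, while the error of a feature depends on all of its other collisions as well. The second lower bound constructs, for every $d$, a class on which the error is $\Omega(\min\{1,\sqrt{d\ln m/m}\})$ for all $m$ above a universal constant. Thus no method can improve on the Ginger guarantee by more than a constant factor in terms of $d$ and $m$. This departs from binary classification, where the logarithm in the bound of Vapnik and Chervonenkis (1971) can be removed (Talagrand, 1994).

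The closest uniform bounds that we know of are those of Lugosi and Nobel (1996) for families of partitions. We use their growth function. Their bounds also contain a factor exponential in the number of cells, and so say nothing when a feature has about as many values as there are examples. The VC dimension of a class of equivalence relations appears in Bar-Hillel and Weinshall (2003), who study learning from labeled pairs and compare it with the Natarajan dimension for a bounded number of classes. Aliakbarpour et al. (2024) use a related dimension, that of realizability predicates, to give a sufficient condition for learning a representation from many independent tasks. Maurer and Pontil (2019) prove uniform bounds for nonlinear statistics whose mixed second differences are of order $1/m^2$. For the Ginger criterion these differences can be of order $1/m$.

A different line of work estimates the error of a single learning rule. Devroye et al. (1996, Ch. 24) analyze the leave-one-out estimate for the majority predictor on a fixed partition, and Nachum et al. (2026) prove lower bounds for $k$-fold cross-validation. Our lower bounds concern the comparison of many features, and they are not restricted to cross-validation.

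Sec. 2 defines the problem and Sec. 3 states the results. The proofs are in Sec. 4, with two technical lemmas deferred to the appendix. Sec. 5 gives examples, and Sec. 6 discusses what remains open.

## 2. Problem Setting

Let $\mathcal X$ be a countable instance space and let $P$ be a distribution of a pair $(X,Y)\in\mathcal X\times\{-1,1\}$. The training set $S=\{(x_i,y_i)\}_{i=1}^m$ is drawn i.i.d. from $P$. A *feature* is a function $f$ on $\mathcal X$ with an arbitrary range, and its *cells* are its level sets.

A hypothesis $h:\mathcal X\to[-1,1]$ predicts the label $1$ with probability $(1+h(x))/2$. Its generalization error is therefore
$$\ell(h)=\tfrac12-\tfrac12\,\mathbb E[Yh(X)].$$
Let $u_{S,f}(x)$ be the average label of the training examples in the cell of $x$, or $0$ if there are none. The two predictors of Sabato and Shalev-Shwartz (2008) are
$$h^{\rm Gini}_{S,f}=u_{S,f}\qquad\text{and}\qquad h^{\rm Bayes}_{S,f}=\operatorname{sgn}(u_{S,f}),$$
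where $\operatorname{sgn}(0)=0$. We call the second the majority predictor. Their errors are denoted $\ell^{\rm Gini}_S(f)$ and $\ell^{\rm Bayes}_S(f)$, and we drop the superscript in statements that apply to both. The Ginger criterion is the leave-one-out estimate
$$\hat\ell_S(f)=\frac12-\frac1{2m}\sum_{i=1}^m y_i\,u_{S\setminus i,f}(x_i).\tag{1}$$

Given a nonempty class $F$ of features, we consider three tasks. An *estimator* outputs a score $\psi_S(f)$ for every $f\in F$. A *ranking method* outputs a total order $\preceq_S$ on $F$, with preferred features first. A *selection method* outputs one feature $f_S\in F$. For each of the two predictors, the minimax risks are
$$\begin{aligned}
\mathrm{Est}_m(F)&=\inf_{\psi}\sup_P\ \mathbb E\sup_{f\in F}|\psi_S(f)-\ell_S(f)|,\\
\mathrm{Rank}_m(F)&=\inf_{\preceq}\sup_P\ \mathbb E\sup_{f\preceq_S g}\big(\ell_S(f)-\ell_S(g)\big),\\
\mathrm{Sel}_m(F)&=\inf_{f_S}\sup_P\ \mathbb E\Big[\ell_S(f_S)-\inf_{f\in F}\ell_S(f)\Big].
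\end{aligned}$$
Sorting by the scores, or taking a near-minimizer of them, shows that
$$\max\{\mathrm{Rank}_m(F),\mathrm{Sel}_m(F)\}\le 2\,\mathrm{Est}_m(F).\tag{2}$$
Our lower bounds average over a random choice of $P$, so they also hold for randomized methods.

The pairs $(a_1,b_1),\dots,(a_d,b_d)\in\mathcal X^2$ are *shattered* by $F$ if for every $s\in\{0,1\}^d$ there is $f_s\in F$ with
$$f_s(a_i)\ne f_s(b_i)\iff s_i=1\qquad(i=1,\dots,d).$$
The *collision dimension* $\dim F$ is the supremum of all such $d$. A single feature has dimension $0$, whatever its number of values. The *growth function* $\Pi_F(n)$ is the largest number of partitions that $F$ induces on $n$ instances.

We use the Sauer–Shelah lemma (Sauer, 1972). A family of subsets of an $n$-element set with VC dimension at most $k$ has at most $\sum_{i\le k}\binom ni$ members. This sum is at most $(n+1)^k$, and at most $(en/k)^k$ when $1\le k\le n$. Since a partition is determined by its colliding pairs,
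$$\dim F\le d\quad\Longrightarrow\quad\Pi_F(2m)\le(2m^2)^d.\tag{3}$$

Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences. Constants with a subscript are fixed.

## 3. Main Results

We begin with the guarantee for the Ginger criterion.

**Theorem 1** *For every class $F$, distribution $P$, sample size $m$ and $\varepsilon>0$,*
$$\Pr\Big[\sup_{f\in F}|\hat\ell_S(f)-\ell^{\rm Gini}_S(f)|>\varepsilon\Big]\le 8\sqrt m\;\Pi_F(2m)\,e^{-m\varepsilon^2/64}.$$
*In particular, if $\dim F\le d$, $d\ge1$ and $m\ge2$, the expectation of the supremum is at most $C\sqrt{d\ln m/m}$.*

The next theorem shows that a large collision dimension is an obstacle in every class.

**Theorem 2** *Let $\dim F\ge d$ and $\min\{d,m\}\ge C$. Then, for both predictors,*
$$\mathrm{Rank}_m(F)\ge c\min\Big\{1,\sqrt{d/m}\Big\}\qquad\text{and}\qquad\mathrm{Sel}_m(F)\ge c\min\{1,d/m\}.$$
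*The second bound holds even if the label is a function of the instance and the method may output an arbitrary hypothesis.*

The ranking bound is attained by some classes (Sec. 5.1). Other classes require the extra logarithm of Thm. 1, even for selecting one feature.

**Theorem 3** *For every integer $d\ge1$ there is a class $F_d$ with $\dim F_d\le d$, in which every cell has at most two instances, such that for all $m\ge C$ and both predictors,*
$$\min\{\mathrm{Rank}_m(F_d),\mathrm{Sel}_m(F_d)\}\ge c\min\Big\{1,\sqrt{\frac{d\ln m}{m}}\Big\}.$$

By Thm. 1, Thm. 3 and Eq. (2), each of the three risks for the Gini predictor, maximized over classes of dimension at most $d$, is
$$\Theta\Big(\min\Big\{1,\sqrt{d\ln m/m}\Big\}\Big)\qquad(d\ge1,\ m\ge C).$$
Note that the logarithm is $\ln m$ and not $\ln(m/d)$. Even a small constant accuracy can require order $d\ln d$ examples.

For the majority predictor we prove a slower rate, which we do not claim to be optimal. It suffices to complete the characterization.

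**Theorem 4** *If $\dim F\le d$, $d\ge1$ and $m\ge2$, then for the majority predictor $\mathrm{Est}_m(F)\le C(d\ln m/m)^{1/3}$.*

The following is immediate from Thms. 1, 2 and 4 and Eq. (2).

**Corollary 5** *For either predictor, each of $\mathrm{Est}_m(F)$, $\mathrm{Rank}_m(F)$ and $\mathrm{Sel}_m(F)$ tends to zero if and only if $\dim F<\infty$. If $\dim F=\infty$, all three are at least $c$ for every $m\ge C$. For the Gini predictor, if any method achieves vanishing risk in one of the tasks, then the Ginger criterion does so in all three.*

## 4. Proofs of Main Results

### 4.1 Proof of Thm. 1

We start with the ghost sample argument of Vapnik and Chervonenkis (1971). Let $S'$ be an independent sample of size $m$, and let $\ell'(f)$ be the average of $(1-y\,h_{S,f}(x))/2$ over $(x,y)\in S'$.

**Lemma 6** *If $m\varepsilon^2\ge2$, then for any estimator $\psi$ and either predictor,*
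$$\Pr\big[\sup_f|\psi_S(f)-\ell_S(f)|>\varepsilon\big]\le2\Pr\big[\sup_f|\psi_S(f)-\ell'(f)|>\varepsilon/2\big].$$

**Proof** For each $S$ in the first event, choose a feature $f$ that witnesses it. Given $S$, the variable $\ell'(f)$ has mean $\ell_S(f)$ and variance at most $1/(4m)$. By Chebyshev's inequality it lies within $\varepsilon/2$ of its mean with probability at least $1/2$. ∎

We also use the following inequality for a bounded random variable $D$ with an independent copy $D'$:
$$\mathbb E e^{\lambda(D-\mathbb ED)}\le\mathbb E\cosh(\lambda(D-D'))\le\mathbb E\cosh(2\lambda D).\tag{4}$$
The first step uses Jensen's inequality and the symmetry of $D-D'$. The second uses the convexity of $\cosh$.

Fix $2m$ examples. For $\sigma\in\{-1,1\}^{2m}$, let $S(\sigma)$ consist of the examples with $\sigma_i=1$, and define
$$D_f(\sigma)=\sum_{i=1}^{2m}\sigma_i\,y_i\,u_{S(\sigma)\setminus i,f}(x_i).$$
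If $S=S(\sigma)$ has $m$ examples and $S'$ is its complement, then Eq. (1) gives $D_f=2m(\ell'(f)-\hat\ell_S(f))$.

**Lemma 7** *If the $\sigma_i$ are independent uniform signs, then $\Pr[|D_f|>t]\le2e^{-t^2/(64m)}$.*

**Proof** Write $D_f=\sum_QD_Q$, where $D_Q$ collects the terms of the examples in the cell $Q$. The variables $D_Q$ are independent. Each has mean zero, because $u_{S(\sigma)\setminus i,f}$ does not depend on $\sigma_i$.

Suppose that $Q$ contains $n$ examples, $N$ of which are in $S(\sigma)$. Let $b$ be the sum of these $N$ labels, and let $b'$ be the sum of the other labels in $Q$. Then $R=b-b'$ is a sum of $n$ independent uniform signs. If $N=0$ then $D_Q=0$. If $N=1$ then $D_Q=-bb'=bR-1$. If $N\ge2$ then
$$D_Q=\frac{b^2-N}{N-1}-\frac{bb'}N=\frac bN\,R-\frac{N^2-b^2}{N(N-1)}.$$
In all cases $|D_Q|\le|R|+2$. For $n\ge4$, Eq. (4) and convexity give
$$\mathbb Ee^{\lambda D_Q}\le\tfrac12\mathbb E\cosh(4\lambda R)+\tfrac12\cosh(8\lambda)\le\tfrac12e^{8\lambda^2n}+\tfrac12e^{32\lambda^2}\le e^{8\lambda^2n}.$$
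For $n\le3$ the same bound follows from Eq. (4) and $|D_Q|\le n$. Hence $\mathbb Ee^{\lambda D_f}\le e^{16\lambda^2m}$ for all real $\lambda$, and Chernoff's method gives the claim. ∎

**Proof [of Thm. 1]** The bound is trivial if $m\varepsilon^2<2$. Otherwise, apply Lemma 6 and condition on the $2m$ pooled examples. By exchangeability, their division into $S$ and $S'$ is given by a uniform $\sigma$ conditioned on $\sum_i\sigma_i=0$. This condition has probability at least $1/(2\sqrt m)$. There are at most $\Pi_F(2m)$ distinct functions $D_f$. Lemma 7 with $t=m\varepsilon$ therefore bounds the probability in the theorem by
$$2\cdot2\sqrt m\cdot\Pi_F(2m)\cdot2e^{-m\varepsilon^2/64}.$$
The bound on the expectation follows from Eq. (3) by integration. ∎

### 4.2 Proof of Thm. 2

We first show that every class of large dimension contains a usable structure. There is a fixed set $A$ of *anchors* and a set $B$, both of size $O(d)$ and with $|B|=\Omega(d)$, such that the class can attach any chosen subset of $B$ to the anchors.

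Fix $d$ shattered pairs and the corresponding features $f_s$. Let $U$ be the set of instances in the pairs, so that $|U|\le2d$. In the next two proofs all cells are restricted to $U$. For $A\subseteq U$, let $N_s(A)$ be the union of the cells of $f_s$ that meet $A$.

**Lemma 8** *There is $A\subseteq U$ for which $N_s(A)$ takes at least $2^{d/200}$ distinct values as $s$ ranges over $\{0,1\}^d$.*

**Proof** Let $M$ be the largest number of distinct values, over all $A$. Draw $s$ uniformly and color each cell of $f_s$ by an independent uniform sign. Let $z\in\{-1,1\}^U$ be the resulting coloring, and let $K$ be the number of cells. We bound the entropy $H(z)$, in bits, from both sides.

The event $z(a_i)\ne z(b_i)$ has probability $0$ given $s_i=0$ and probability $1/2$ given $s_i=1$. Its mutual information with $s_i$ is $H_2(1/4)-1/2>0.3$, where $H_2$ is the binary entropy. The $s_i$ are independent, so $I(z;s)\ge\sum_iI(z;s_i)\ge0.3d$. Since $H(z\mid s)=\mathbb EK$,
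$$H(z)\ge\mathbb EK+0.3d.\tag{5}$$

Next, assign each instance to one of $20$ rounds, uniformly and independently of everything else. We describe $z$ round by round to a decoder who knows this assignment. At the start of a round, the decoder knows the sets $A^+$ and $A^-$ of earlier instances of each color. We send $N_s(A^+)$ and $N_s(A^-)$, each of which has at most $M$ possible values. These sets reveal the color of every current instance whose cell appeared in an earlier round. Call the other current instances *fresh*, and send their colors using one bit each.

An instance in a cell of size $n$ is fresh with probability
$$\frac1{20}\sum_{j=1}^{20}\Big(\frac j{20}\Big)^{n-1}\le\frac1n+\frac1{20}.$$
The expected number of fresh instances is thus at most $\mathbb EK+0.1d$. The assignment is independent of $z$, so the chain rule gives
$$H(z)\le40\log_2M+\mathbb EK+0.1d.$$
Comparing with Eq. (5) yields $\log_2M\ge d/200$. ∎

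**Lemma 9** *There is a constant $C_0$ with the following property. Let $k\ge1$ be an integer and let $\dim F\ge C_0k$. Then there are disjoint sets $A\ne\emptyset$ and $B$ with $|B|=k$, positive integer weights $w$ on $A$ with total $w(A)\le C_0k$, and a feature $f_T\in F$ for each $T\subseteq B$, such that:*

1. *An instance $x\in B$ shares a cell of $f_T$ with an instance of $A$ if and only if $x\in T$.*
2. *Every cell $Q$ of $f_T$ that meets $A$ satisfies $w(Q\cap A)\ge2|Q\cap B|$.*

**Proof** Fix integers $L$ and $C_1$ large enough that
$$(e(L+1))^{2/L}\le2^{1/400}\qquad\text{and}\qquad2eC_1<2^{C_1/400}.$$
Apply Lemma 8 with $d=C_1k$, and keep one index $s$ for each value of $N_s(A)$. The set $A$ is nonempty, since there is more than one such value.

For each kept $s$, define $v_s:A\to\{0,1,2,\dots\}$ as follows. In every cell $Q$ that meets $A$, give one anchor the value $\lfloor|Q|/L\rfloor$ and give the others $0$. The entries of $v_s$ sum to at most $j=\lfloor2d/L\rfloor$. The number of possible vectors is therefore at most
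$$\binom{2d+j}{j}\le(e(L+1))^{2d/L}\le2^{d/400}.$$
Hence at least $2^{d/400}$ of the kept indices share one vector $v$. Set $w=2L(v+1)$. For these indices, every cell $Q$ that meets $A$ has $w(Q\cap A)\ge2|Q|$. Also $w(A)\le4(L+1)d$.

The sets $N_s(A)\setminus A$ of these indices are distinct, and there are more than $(2ed/k)^k$ of them. By the Sauer–Shelah lemma they shatter a set $B\subseteq U\setminus A$ of size $k$. This proves the lemma with $C_0=4(L+1)C_1$. ∎

**Proof [of Thm. 2]** Apply Lemma 9 with $k=\lfloor\min\{d,m\}/C_2\rfloor$. The constant $C_2\ge C_0$ is chosen so that $m\ge C_2k$ implies
$$m\ge4096(C_0+1)k\qquad\text{and}\qquad e^{-m/(2C_0k)}\le\frac k{64m}.\tag{6}$$
By the choice of $C$ in the theorem, we may assume that $k$ exceeds any fixed constant. Draw $\theta$ uniformly from $\{-1,1\}^B$, and let $T^*=\{x\in B:\theta_x=1\}$.

*Selection.* Give each $x\in B$ probability $1/(8m)$ and the label $\theta_x$, so that $B$ has mass $\beta=k/(8m)$. Spread the remaining mass uniformly over $A$, with the label $1$.

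Each $x\in B$ is absent from $S$ with probability at least $7/8$, and in that case $\theta_x$ is uniform given $S$. Every hypothesis computed from $S$ therefore has expected error at least $7\beta/16$.

Within each cell of $f_{T^*}$, all instances of $A\cup B$ have the same label. For both predictors, $\ell_S(f_{T^*})$ is thus half the mass of the cells that $S$ misses. The set $B\setminus T^*$ has expected mass $\beta/2$. Every other instance of the support lies in a cell that contains an anchor, and each anchor has probability at least $1/(2C_0k)$. By Eq. (6),
$$\mathbb E\,\ell_S(f_{T^*})\le\frac\beta4+\frac12e^{-m/(2C_0k)}\le\frac{5\beta}{16}.$$
The expected excess error is at least $\beta/8=k/(64m)$, as required.

*Ranking.* Extend $w$ by giving weight $1$ to each instance of $B$. Let $W$ be the total weight, so that $k\le W\le(C_0+1)k$, and set $\varepsilon=\frac1{20}\sqrt{W/m}$. Under the distribution $P_\theta$, the instance $x$ has probability $w(x)/W$, the anchors have the label $1$, and
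$$\mathbb E[Y\mid X=x]=-\tfrac12+\varepsilon\theta_x\qquad(x\in B).$$
Let $P_0$ be the same distribution with $\theta$ replaced by $0$. Write $h_{S,T}$ for $h_{S,f_T}$, and let $L_S(T)$ be its error under $P_0$. Then $L_S(T)$ is a function of $S$ and $T$ alone, and the error under $P_\theta$ is
$$\ell_S(f_T)=L_S(T)-\frac\varepsilon{2W}\sum_{x\in B}\theta_x\,h_{S,T}(x).\tag{7}$$
We will compare $f_{T^*}$ with the top-ranked feature among those with nearly the same value of $L_S$.

We first approximate $h_{S,T}$ by a fixed hypothesis. Let $\bar u_T(x)$ be the mean label under $P_0$ in the cell of $x$. By Lemma 9, $\bar u_T\ge1/2$ on $A\cup T$ and $\bar u_T=-1/2$ on $B\setminus T$. Let $\bar h_T$ be $\bar u_T$ for the Gini predictor and $\operatorname{sgn}\bar u_T$ for the majority predictor. We claim that for every fixed $\theta$, $T$ and $x\in A\cup B$,
$$\mathbb E\big[\,|h_{S,T}(x)-\bar h_T(x)|\;\big|\;\theta\big]\le8\sqrt{W/m}\le\tfrac18.\tag{8}$$
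Indeed, let $N$ be the number of training examples in the cell of $x$. Given $N$, the expectation of $|u_{S,f_T}(x)-\bar u_T(x)|$ is at most $\varepsilon+\sqrt{2/(N+1)}$. The cell has probability at least $1/W$, so $\mathbb E[1/(N+1)]\le W/m$. Moreover, $|\operatorname{sgn}u-\operatorname{sgn}\bar u|\le4|u-\bar u|$ whenever $|\bar u|\ge1/2$. These facts, Jensen's inequality and Eq. (6) prove Eq. (8). Since $\theta_x\bar h_{T^*}(x)\ge1/2$ on $B$, it follows that
$$\mathbb E\sum_{x\in B}\theta_x\,h_{S,T^*}(x)\ge\frac{3k}8.\tag{9}$$

Now set $\omega=\varepsilon k/(16W)$ and $J=\lfloor L_S(T^*)/\omega\rfloor$. We show that $J$ has small entropy, which from here on is measured in nats. Let $\bar L(T)$ be the error of $\bar h_T$ under $P_0$, and let $\bar J=\lfloor\bar L(T^*)/\omega\rfloor$.

The number $\bar L(T)$ is determined by the multiset of integer pairs $(w(Q\cap A),|Q\cap B|)$ over the cells $Q$ that meet $A\cup B$. The entries of these pairs add up to $W$. There are $O(W^{2/3})$ possible pairs with sum at most $W^{1/3}$, each with multiplicity at most $W$. At most $W^{2/3}$ pairs in the multiset have a larger sum, and each has at most $(W+1)^2$ possible values. Hence $H(\bar J)=O(k^{2/3}\ln k)$. By Eq. (8),
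$$\mathbb E|J-\bar J|\le1+\frac{4\sqrt{W/m}}\omega=1+\frac{1280W}k=O(1).$$
An integer-valued variable $Z$ satisfies $H(Z)\le\mathbb E|Z|+1$, by comparison with the law proportional to $e^{-|z|}$. Thus $H(J)\le H(\bar J)+H(J-\bar J)\le k/300$ for large $k$.

The $\chi^2$ divergence of $P_\theta$ from $P_0$ is $4\varepsilon^2k/(3W)$. Therefore
$$I(\theta;S)\le m\,\mathbb E\,\mathrm{KL}(P_\theta\|P_0)\le\frac k{300},\qquad\text{and so}\qquad I(\theta;S,J)\le\frac k{150}.$$

Let $T^\circ$ index the first feature, in the order $\preceq_S$, among the $f_T$ with $\lfloor L_S(T)/\omega\rfloor=J$. Then $f_{T^\circ}\preceq_Sf_{T^*}$, and $T^\circ$ is a function of $(S,J)$. We bound its correlation with $\theta$ by mutual information, in the manner of Russo and Zou (2016). Pinsker's inequality, the Cauchy–Schwarz inequality and the independence of the $\theta_x$ give
$$\mathbb E\sum_{x\in B}\theta_x\,h_{S,T^\circ}(x)\le\sum_{x\in B}\mathbb E\big|\mathbb E[\theta_x\mid S,J]\big|\le\sqrt{2k\,I(\theta;S,J)}\le\frac k8.\tag{10}$$
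Finally, $|L_S(T^\circ)-L_S(T^*)|\le\omega$. Eqs. (7), (9) and (10) yield
$$\mathbb E\big[\ell_S(f_{T^\circ})-\ell_S(f_{T^*})\big]\ge\frac\varepsilon{2W}\cdot\frac k4-\omega=\frac k{320\sqrt{Wm}}\ge c\sqrt{\frac km}.$$
By the choice of $k$, this is the claimed bound. ∎

### 4.3 Proof of Thm. 3

A matching defines a feature whose cells are its edges and its unmatched points. We construct many matchings that share few edges. Sharing few edges keeps the collision dimension small, and it also makes the features predict differently on unseen instances. As in the designs of Nisan and Wigderson (1994), we obtain small intersections from graphs of polynomials.

**Lemma 10** *Let $q$ be a power of two and let $j$ be an integer with $1\le j\le q/8$. There is a family of between $q^j/3$ and $q^j$ matchings between two disjoint copies of $\mathbb F_q$, each with exactly $q/4$ edges, in which any two matchings share fewer than $j$ edges.*

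**Proof** Let $p$ be a uniformly random monic polynomial of degree $j$. Each $p(x)$ is uniform, and $\Pr[p(x)=p(x')=v]\le q^{-2}$ for $x\ne x'$. By Bonferroni's inequality, each $v$ lies in the image of $p$ with probability at least $1-\binom q2q^{-2}\ge1/2$. The expected size of the image is at least $q/2$, so at least a third of the polynomials take $q/4$ or more values. For each of these, choose a matching of size $q/4$ among the edges $(x,p(x))$. Distinct monic polynomials of degree $j$ agree at fewer than $j$ points. The matchings therefore share fewer than $j$ edges, and in particular they are distinct. ∎

We also need the Sudakov minoration for random signs (see Talagrand, 2014, Ch. 5).

**Theorem 11 (Talagrand)** *There is a constant $c_1>0$ with the following property. Let $v_1,\dots,v_K$ be vectors with $\|v_i\|_\infty\le1$ and pairwise Euclidean distances at least $a$. If $\sigma$ is a vector of independent uniform signs, then*
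$$\mathbb E\max_i\langle\sigma,v_i\rangle\ge c_1\min\{a\sqrt{\ln K},\,a^2\}.$$

Fix $\kappa\in(0,1/8]$ with $6\sqrt{2\kappa}\le c_1/30$, and set $\gamma=\kappa^2/2048$. For every power of two $q$ above a large constant, let $\mathcal M_q$ be the family of Lemma 10 with
$$j=d_q=\min\{d,\lfloor\gamma q/\ln q\rfloor\}\ge1.$$
Let $\mathcal X_q$ be its set of $2q$ points, and designate one member of $\mathcal M_q$ as the default. The instance space is the disjoint union of the sets $\mathcal X_q$. For $M\in\mathcal M_q$, the feature $f_{q,M}$ uses $M$ on $\mathcal X_q$ and the default matching on every other component. The class $F_d$ consists of all these features.

To see that $\dim F_d\le d$, suppose that $d+1$ pairs are shattered. Some feature then disagrees with the all-default feature on every one of them, so the pairs lie in a single $\mathcal X_q$. One matching in $\mathcal M_q$ contains all the pairs, and another contains exactly $d$ of them. These two matchings share at least $d\ge d_q$ edges, a contradiction.

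Given $m\ge C$, choose $q$ so that $n=2q$ satisfies $\kappa/2<m/n\le\kappa$. Write $\Lambda=d_q\ln q$. Then
$$m\le q\le m/\kappa,\qquad\ln q\le\Lambda\le\gamma q,\qquad\Lambda/2\le\ln|\mathcal M_q|\le\Lambda.\tag{11}$$
Let $X$ be uniform on $\mathcal X_q$ and let $Y=y(X)$, where the function $y:\mathcal X_q\to\{-1,1\}$ is drawn uniformly at random.

Let $O$ be the set of instances observed in $S$, and let $\rho=|O|/n$. For $M\in\mathcal M_q$, let $N_M$ count the edges whose two endpoints are observed and have different labels. For $x\notin O$, let $v_M(x)$ be the label of the partner of $x$ if $x$ has an observed partner, and $0$ otherwise. Define
$$Z_M=\sum_{x\in\mathcal X_q\setminus O}y(x)\,v_M(x).$$
Consider the sum $\sum_xy(x)h_{S,f_{q,M}}(x)$ for either predictor. An edge counted by $N_M$ contributes $0$ to it. Every other observed instance contributes $1$, and the unobserved instances contribute $Z_M$. Hence
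$$\ell_S(f_{q,M})=\frac12-\frac{|O|-2N_M+Z_M}{2n}.\tag{12}$$

A method knows $N_M$ but not $Z_M$. The next lemma, proved in the appendix, lets us show that the unknown term varies more across matchings than the known one.

**Lemma 12** *If $m\ge C$, then with probability at least $1/2$ we have $\kappa/4\le\rho\le2\kappa$ and, for all distinct $M,M'\in\mathcal M_q$,*
$$\Big|N_M-\frac{q\rho^2}8\Big|\le\rho\sqrt{2q\Lambda}\qquad\text{and}\qquad\|v_M-v_{M'}\|_2^2\ge\frac{\rho q}{96}.$$

**Proof [of Thm. 3]** Every feature of $F_d$ acts on $\mathcal X_q$ as a member of $\mathcal M_q$. A selection method thus chooses some $\hat M\in\mathcal M_q$. By Eq. (12), its excess error is $\Delta/(2n)$, where
$$\Delta=\max_M(Z_M-2N_M)-(Z_{\hat M}-2N_{\hat M})\ge0.$$

Condition on a sample $S$ in the event of Lemma 12. The unobserved labels are independent uniform signs, so $\mathbb E[Z_{\hat M}\mid S]=0$. Apply Thm. 11 with $a=\sqrt{\rho q}/10$. We have $a^2\ge\kappa q/400\ge\Lambda$, so Eq. (11) gives
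$$\mathbb E\big[\max_MZ_M\mid S\big]\ge c_1a\sqrt{\Lambda/2}\ge\frac{c_1}{15}\sqrt{\rho q\Lambda}.$$
On the other hand, by the choice of $\kappa$,
$$2\big(\max_MN_M-\min_MN_M\big)\le6\rho\sqrt{q\Lambda}\le\frac{c_1}{30}\sqrt{\rho q\Lambda}.$$
Therefore $\mathbb E[\Delta\mid S]\ge\frac{c_1}{30}\sqrt{\rho q\Lambda}$ on this event. Since $\Delta\ge0$ always, the expected excess error is at least $c\sqrt{\Lambda/q}$. Now $\Lambda\ge\min\{d\ln q,\gamma q/2\}$, and Eq. (11) gives the bound on $\mathrm{Sel}_m(F_d)$.

Given a ranking method, select its first feature among the finitely many $f_{q,M}$ with $M\in\mathcal M_q$. On our distributions, the ranking error is at least the excess error of this selection. The bound on $\mathrm{Rank}_m(F_d)$ follows. ∎

### 4.4 Proof of Thm. 4

We use a hold-out estimator. For an integer $1\le r\le m/2$, let $\psi_S(f)$ be the error, on the last $r$ examples, of the majority predictor trained on the first $m-r$ examples. The following lemma, proved in the appendix, controls its bias.

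**Lemma 13** *Fix $n$ labels with sum $t$. Keep each independently with probability $\pi$, and let $b$ be the sum of the kept labels. Then $\varphi(\pi)=\mathbb E[\operatorname{sgn}(b)(t-b)]/(1-\pi)$ is $18n$-Lipschitz on $[1/4,1/2]$.*

We also use the fact that for all real $a$, $a'$ and $t$,
$$\big|\operatorname{sgn}(a)\,a'-|t|\big|\le|a'-t|+2|a-t|.\tag{13}$$
This holds because $\operatorname{sgn}(a)t\ne|t|$ implies $|t|\le|a-t|$.

**Proof [of Thm. 4]** Let $18r/m\le\varepsilon\le1$ and $m\varepsilon^2\ge2$. Apply Lemma 6 and condition on the $2m$ pooled examples. They are divided uniformly into a training part, a hold-out part and a ghost part, of sizes $m-r$, $r$ and $m$. We instead assign each example to a part independently, with probabilities
$$\pi_1=\frac{m-r}{2m},\qquad\pi_2=\frac r{2m},\qquad\pi_3=\frac12.$$
The required sizes are the most likely triple of sizes, so they occur with probability at least $(2m+1)^{-2}$.

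Fix $f$ and a cell $Q$ with $n$ examples. Let $b_1,b_2,b_3$ be its label sums in the three parts, and let $t=b_1+b_2+b_3$. Define
$$D_Q=\operatorname{sgn}(b_1)\frac{b_2}{\pi_2}-\operatorname{sgn}(b_1+b_2)\frac{b_3}{\pi_3},\qquad D=\sum_QD_Q.$$
When the parts have the required sizes, $D=4m(\ell'(f)-\psi_S(f))$. We have $\mathbb ED_Q=\varphi(\pi_1)-\varphi(1/2)$, so Lemma 13 gives $|\mathbb ED|\le18\cdot2m\cdot\pi_2=18r\le m\varepsilon$.

Let $\xi_j=b_j/\pi_j-t$, and note that $2(b_1+b_2)-t=-\xi_3$. Applying Eq. (13) to both terms of $D_Q$ yields
$$|D_Q|\le2|\xi_1|+|\xi_2|+3|\xi_3|.$$
Each $\xi_j$ is a sum of $n$ independent centered variables whose absolute values and variances are at most $1/\pi_2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E\cosh(\lambda\xi_j)\le e^{\lambda^2n/\pi_2}$ for $|\lambda|\le\pi_2$. By Eq. (4) and convexity, for $|\lambda|\le\pi_2/12$,
$$\mathbb Ee^{\lambda(D_Q-\mathbb ED_Q)}\le\max_j\mathbb E\cosh(12\lambda\xi_j)\le e^{144\lambda^2n/\pi_2}.$$
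The cells are independent. Taking $\lambda=\pm\varepsilon\pi_2/576$ gives $\Pr[|D|>2m\varepsilon]\le2e^{-r\varepsilon^2/2304}$. Returning to fixed sizes and taking a union bound, we obtain
$$\Pr\Big[\sup_f|\psi_S(f)-\ell^{\rm Bayes}_S(f)|>\varepsilon\Big]\le4(2m+1)^2\,\Pi_F(2m)\,e^{-r\varepsilon^2/2304}.$$

Let $\varepsilon_0=(d\ln m/m)^{1/3}$. We may assume that $\varepsilon_0$ is below a small constant, since otherwise the theorem is trivial. Choose $r=\lceil\varepsilon_0m\rceil$. For $\varepsilon=\tau\varepsilon_0\le1$ with $\tau\ge C$, the conditions on $\varepsilon$ hold, and by Eq. (3) the last bound is at most $e^{-\tau}$. Integrating over $\tau$ completes the proof. ∎

## 5. Examples

### 5.1 Small Instance Spaces

Let $F$ contain all partitions of $d+1$ instances. It shatters the $d$ edges of a star. Any $d+1$ distinct pairs contain a cycle, and no partition separates exactly one pair of a cycle. Hence $\dim F=d$.

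For every hypothesis, the training and generalization errors differ by at most $\frac12\sum_x|\hat\mu_x-\mu_x|$, where $\mu_x=\mathbb E[Y\mathbf 1_{X=x}]$ and $\hat\mu_x$ is its empirical counterpart. This quantity has expectation at most $\frac12\sqrt{(d+1)/m}$. The ranking bound of Thm. 2 is therefore tight for this class.

### 5.2 Equal-Width Binning

Let $\mathcal X=\mathbb N$, and consider the features $f_\alpha(x)=\lfloor\alpha x\rfloor$ for $\alpha\in[1/4,1/2)$. These are the binnings of width $1/\alpha\in(2,4]$. Although this class has only one parameter, its collision dimension is infinite.

To see this, take any $s\in\{0,1\}^d$ and set
$$\alpha=\frac14+\sum_{i=1}^d3s_i\,4^{-i-1}.$$
The fractional part of $4^i\alpha$ lies in $[0,1/4)$ if $s_i=0$ and in $[3/4,1)$ if $s_i=1$. Thus $f_\alpha$ separates $4^i$ from $4^i+1$ exactly when $s_i=1$.

By Corollary 5, for every $m\ge C$ and every method of choosing the width, there is a distribution on which the expected excess error over the best width is at least a universal constant. This distribution depends on $m$ and may use large integers. On $\{1,\dots,N\}$, the feature changes only when $\alpha$ crosses a fraction with denominator at most $N$. There are then at most $N^2$ distinct features, and the dimension is $\Theta(\ln N)$.

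### 5.3 Decision Trees

Fix $k$ categorical features. A split replaces a leaf of a tree by one child for each value of one of them. Sabato and Shalev-Shwartz (2008) view a tree as the feature that maps an instance to its leaf, and grow it greedily using the Ginger criterion. Let $F_s$ be the class of trees with at most $s$ splits. For $s\ge2$ its size cannot be bounded in terms of $s$ and $k$, since one split can create arbitrarily many leaves. Its growth function can be bounded, however.

Fix $n$ instances. Remove the empty nodes, and contract the splits that do not divide the instances reaching them. Fewer than $2n$ nodes remain. Visit them in breadth-first order, recording for each one either "leaf" or the index of its splitting feature. This record determines the partition, so for $1\le s\le2n$,
$$\Pi_{F_s}(n)\le\sum_{i\le s}\binom{2n}ik^i\le(2enk/s)^s.$$
By Thm. 1 and a union bound, with probability at least $1-\delta$, for all $1\le s\le m$ and all $f\in F_s$,
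$$|\hat\ell_S(f)-\ell^{\rm Gini}_S(f)|\le\varepsilon_s:=8\sqrt{\frac{s\ln(4emk/s)+\ln(8m^{3/2}/\delta)}m}.$$

Let $f_s\in F_s$, for $s\le m$, be the trees produced by any growing procedure, however it depends on $S$. Stop at the index that minimizes $\hat\ell_S(f_s)+\varepsilon_s$. On the same event, the Gini predictor of the resulting tree has error at most $\min_s\big(\ell^{\rm Gini}_S(f_s)+2\varepsilon_s\big)$. This guarantee depends on the number of splits and not on the number of leaves.

## 6. Discussion

We have shown that, for binary labels, finite collision dimension is necessary and sufficient for distribution-free estimation, ranking and selection over a class of categorical features. For the Gini predictor, the Ginger criterion has the optimal worst-case rate in all three tasks. For estimation and ranking it is also within a factor $O(\sqrt{\ln m})$ of optimal on each individual class, once the dimension and the sample size exceed a universal constant.

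Several quantitative questions remain open. For the majority predictor, the worst-case rate lies between $\sqrt{d\ln m/m}$ and $(d\ln m/m)^{1/3}$ when $d\ln m\le m$, and we have not closed this gap. For selection, our lower bound for an arbitrary class is of order $d/m$, and we do not know which classes admit such a fast rate. Finally, Thm. 3 and Sec. 5.1 show that the collision dimension alone does not decide whether the logarithm is needed. It would be interesting to find a finer parameter that determines the rate of every class up to a constant.

## Appendix A. Technical Proofs

**Proof [Lemma 12]** We have $\mathbb E\rho=1-(1-1/n)^m\in[\kappa/3,\kappa]$. The events $x\in O$ are pairwise negatively correlated, so $\operatorname{Var}\rho\le\kappa/n$. By Chebyshev's inequality, $\rho\in[\kappa/4,2\kappa]$ with probability at least $3/4$ when $n$ is large.

Condition on such a value of $\rho$. Then $O$ is a uniform subset of size $\rho n$, and its labels are independent uniform signs. Consider instead the model in which each instance belongs to $O$ independently with probability $\rho$. In that model $\rho n$ is the most likely size, so conditioning on it increases probabilities by a factor of at most $n+1$. It suffices to show that in the independent model the two conclusions fail with probability $o(1/q)$, uniformly in $d$ and $\rho$.

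In the independent model, $N_M$ is binomial with parameters $q/4$ and $\rho^2/2$, and its mean is $\mu=q\rho^2/8$. The deviation $t=\rho\sqrt{2q\Lambda}$ is at most $\mu$, because $\Lambda\le\kappa^2q/2048\le\rho^2q/128$. Chernoff's bound gives
$$\Pr[|N_M-\mu|>t]\le2e^{-t^2/(3\mu)}\le2e^{-5\Lambda}.$$
By Eq. (11), the union over $M$ has probability at most $2e^{-4\Lambda}\le2q^{-4}$.

Now fix $M\ne M'$. At least $q/8$ edges of $M$ are not in $M'$. For each such edge, with left endpoint $x$, form the set consisting of $x$, its partner in $M$, and its partner in $M'$ if there is one. A left point lies in at most one of these sets and a right point in at most two. Each set thus meets at most two others, and we can choose at least $q/24$ disjoint sets.

Consider the event that the $M$-partner of $x$ is the only observed point of its set. It has probability at least $\rho(1-\rho)^2\ge\rho/2$, and it implies $|v_M(x)-v_{M'}(x)|=1$. For disjoint sets these events are independent. By Chernoff's bound, fewer than $\rho q/96$ of them occur with probability at most $e^{-\rho q/384}\le e^{-\kappa q/1536}$. There are at most $e^{2\Lambda}\le e^{\kappa q/8192}$ pairs of matchings, so the total failure probability is at most $e^{-\kappa q/3072}$. ∎

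**Proof [Lemma 13]** Let $G=\operatorname{sgn}(b)(t-b)$ and $g(\pi)=\mathbb EG$, and let $N$ be the number of kept labels. Differentiating the product measure gives
$$g'(\pi)=\frac{\operatorname{Cov}(G,N)}{\pi(1-\pi)}.$$
Apply Eq. (13) with $a=b/\pi$ and $a'=(t-b)/(1-\pi)$. For $\pi\in[1/4,1/2]$,
$$\big|G-(1-\pi)|t|\big|\le\Big(1+\frac{2(1-\pi)}\pi\Big)|b-\pi t|\le7|b-\pi t|.$$
Both $b$ and $N$ have variance $n\pi(1-\pi)$, and $\mathbb Eb=\pi t$. The Cauchy–Schwarz inequality therefore gives $|g'|\le7n$. Since $|g|\le n$,
$$|\varphi'|\le\frac{|g'|}{1-\pi}+\frac{|g|}{(1-\pi)^2}\le14n+4n=18n.$$
∎
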